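\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{\bf Norm Minimization over Bipartite Matchings\\ in Variable Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimizing a norm of $d$ nonnegative linear objectives over the
perfect matchings of $K_{n,n}$, where $d$ is part of the input. We give
deterministic algorithms with quasi-polynomial running time $(nd)^{O(\log d)}$.
For the $l_p$ norm with integer $p\geq 2$ the approximation ratio is
$O(p\log^{1-1/p}\min\{n,d\})$, so for the Euclidean norm it is
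$O(\sqrt{\log d})$. For fixed $p$, the dependence on $n$ is optimal up to a
power of $\log\log n$, unless NP has randomized quasi-polynomial algorithms.
For an arbitrary monotone norm, presented by an oracle that returns supporting
vectors, the ratio is $O(\sqrt{d\log d})$, and the exponent $1/2$ cannot be
lowered with quasi-polynomially many queries.
\end{abstract}

\section{Introduction}

Let each edge $e$ of the complete bipartite graph $K_{n,n}$ carry a vector
$w(e)\in\N^d$ of nonnegative integer weights, and put
$w(M):=\sum_{e\in M}w(e)$. This article is about the following case of the
nonlinear bipartite matching problem of Berstein and Onn \cite{BO}.

\vskip.2cm\noindent
{\bf Minimum Norm Bipartite Matching}. Given integers $d,n\geq 2$, weights
$w(e)\in\N^d$ encoded in binary, and a monotone norm $f$ on $\R^d$, find a
perfect matching $M$ of $K_{n,n}$ minimizing $f(w(M))$.

\vskip.2cm\noindent
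Here $f$ is {\em monotone} if $0\leq y\leq y'$ implies $f(y)\leq f(y')$.
A perfect matching is {\em $r$-approximative} if its value is at most $r$ times
the minimum. For $f=\|\cdot\|_\infty$ this is the min-max assignment problem
with $d$ scenarios. For $f=\|\cdot\|_2$ it is a quadratic assignment problem
with a completely positive cost matrix given in factored form.

For fixed $d$ and unary weights, Berstein and Onn obtain the ratio $d$ for all
$l_p$ norms and the ratio $\sqrt d$ for the Euclidean norm. They choose the best
vertex of the {\em multiobjective polytope}, which is the convex hull of the
vectors $w(M)$. For fixed $d$ there is also a randomized approximation scheme
\cite{PY}, whose running time is exponential in $d$. For variable $d$,
minimizing the sum of the $d$ objectives gives the ratio $d^{1-1/p}$.
Neither the best vertex of the multiobjective polytope nor the convex relaxation
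over it can beat this ratio by more than a constant factor (Example
\ref{Gap}, Section 2).

Our first theorem replaces $d$ by its logarithm.

\begin{theorem}\label{Lp}
There is a deterministic algorithm that, given $d,n\geq2$, nonnegative integer
weights, and $p\in\{2,3,\dots\}\cup\{\infty\}$, finds an $r$-approximative
solution for $f=\|\cdot\|_p$ with
$$r\ =\ O\left(\min\{p,\log d\}\cdot(\log\min\{n,d\})^{1-1/p}\right).$$
Its running time is $(nd)^{O(\log d)}$ plus a polynomial in the bit size of
the input.
\end{theorem}

For every fixed $p$, the dependence of this ratio on $n$ is optimal among
quasi-polynomial algorithms up to a factor of $(\log\log n)^2$, unless NP has
randomized quasi-polynomial algorithms. This follows from a hardness theorem
for paths \cite{CMM}, as explained in Section 2. Theorem \ref{Lp} extends to
common bases of two matroids (Corollary \ref{Matroids}).

Our second theorem treats arbitrary monotone norms. A {\em support oracle} for
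$f$, queried on $y\in\N^d$, returns a rational vector $z\geq 0$ such that
$\ip zy\geq\frac12 f(y)$ and $\ip z{y'}\leq f(y')$ for all $y'\geq0$.

\begin{theorem}\label{General}
There is a deterministic algorithm that, given $d,n\geq2$, nonnegative integer
weights, and a monotone norm presented by a support oracle, finds an
$O(\sqrt{d\log d})$-approximative solution using $O(d\log d)$ queries. Its
running time is $(nd)^{O(\log d)}$ plus a polynomial in the bit size of the
input and of the oracle answers.
\end{theorem}

This is unconditionally optimal up to a polylogarithmic factor among algorithms
that make quasi-polynomially many queries (Proposition \ref{Oracle}).

We do not obtain polynomial running time when $d$ is variable. We also do not
treat nonbipartite graphs, and the oracle in Theorem \ref{General} gives more
information than the comparison oracle of \cite{BO}.

The closest earlier results concern a single path. Li, Xu and Zhang \cite{LXZ}
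gave a quasi-polynomial $O(\log n\log d)$-approximation for the $l_\infty$
shortest path problem, and Makarychev, Ovsiankin and Tani \cite{MOT} gave a
quasi-polynomial $O(p\log^{1-1/p}n)$-approximation for the $l_p$ version.
We take from this line of work the idea of building a path by recursively
sampling midpoints from a lifted relaxation; top-down rounding on a tree goes
back to \cite{GKR}. A perfect matching cannot be split at a midpoint, so we use
such paths as the moves of a local search. Local search along cycles is also
used in \cite{CRSVZ}, for submodular maximization. The main point here is a
score for closed walks which is linear in the edges removed and convex in the
edges added. It is precise enough that passing from one path to a whole
matching costs only an absolute constant factor, uniformly in $p$.

Section 2 contains the lower bounds. In Section 3 we show how to find a closed
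walk of small score. In Section 4 we analyze the local search and prove Theorem
\ref{Lp}, and in Section 5 we deduce Theorem \ref{General}.

\section{Relatives and Intractability}

We begin with the path problem mentioned above.

\vskip.2cm\noindent
{\bf Minimum norm path}. Given a simple digraph with arc weights in $\N^d$ and
distinct vertices $s,t$ joined by some path, find an $s$--$t$ path $P$
minimizing $f(w(P))$.

\vskip.2cm\noindent
The usual reduction from paths to assignments preserves approximation.

\begin{proposition}\label{Paths}
For any monotone norm, an $r$-approximative path in an $n$-vertex digraph can be
obtained in polynomial time from an $r$-approximative perfect matching of
$K_{n,n}$ under suitable weights.
\end{proposition}
\begin{proof}
Give the edge $(t,s)$ and the edges $(v,v)$ with $v\neq s,t$ weight zero.
If $u\neq t$ and $(u,v)$ is an arc, give the edge $(u,v)$ the weight of that arc.
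Call all other edges forbidden and give each of them the sum of all arc weights.
Every $s$--$t$ path extends to a perfect matching of the same weight.
Conversely, a perfect matching with no forbidden edge is a permutation whose
cycle through $t$ contains an $s$--$t$ path, and a perfect matching with a
forbidden edge is at least as heavy as every path.
\end{proof}

Kasperski and Zieli\'nski \cite{KZ} proved hardness $\log^{1-\epsilon}d$ for the
$l_\infty$ path problem, assuming that NP has no quasi-polynomial algorithms.
Carlson, Makarychev and Mosenzon \cite{CMM} proved that, for every integer
$p\geq2$, no quasi-polynomial algorithm for the $l_p$ path problem has a ratio
better than $\Omega\big(p(\log n/(\log\log n)^2)^{1-1/p}\big)$, unless NP has
randomized quasi-polynomial algorithms. By Proposition \ref{Paths} the same
holds for matchings. This is the optimality claim made after Theorem \ref{Lp}.

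For general norms there is an unconditional bound. The proof hides a set in a
polymatroid, in the manner of \cite{GHIM,SF}.

\begin{proposition}\label{Oracle}
Let $d=n^2$ and let $1\leq\beta\leq n$ be an integer. Consider any randomized
algorithm that makes at most $Q$ value, comparison or support queries, where
$4Q+2\leq(\beta+1)!$. There is an instance with $0/1$ weights and a monotone
norm on which, with probability at least $\frac12$, its output has
$\sqrt d/\beta$ times the optimal value.
\end{proposition}
\begin{proof}
Index the coordinates by the edges and let $w(e)$ be the unit vector of $e$.
For a perfect matching $X$ define the monotone norm
$$f_X(y)\ :=\ \max\Big\{\sum_e z_e|y_e|\ :\ z\in[0,1]^d,\
\sum_e z_e\leq n,\ \sum_{e\in X}z_e\leq\beta\Big\},$$
and define $f_0$ in the same way without the last constraint. The minimum of
$f_X$ over perfect matchings is $\beta$, attained at $X$. Let $T(y)$ index the
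$n$ largest entries of $|y|$, with ties broken in a fixed order. If
$|T(y)\cap X|\leq\beta$, then $f_X(y)=f_0(y)$, and we let the support oracles of
both norms return the indicator of $T(y)$.

Choose $X$ uniformly at random. For a fixed set $T$ of $n$ edges and $i\leq n$,
the probability that $|T\cap X|\geq i$ is at most
$\binom ni\frac{(n-i)!}{n!}=\frac1{i!}$. Fix the random bits of the algorithm and
run it on $f_0$. Its queries and its output $M$ involve at most $2Q+1$ vectors
$y$. With probability at least $\frac12$ all of them satisfy
$|T(y)\cap X|\leq\beta$. In that case the run on $f_X$ is identical, and
$f_X(w(M))=n$. Averaging over the random bits yields a single bad $X$.
\end{proof}

\begin{example}\label{Gap}
Let $d\geq3$ and apply the construction of Proposition \ref{Paths} to $d$
internally disjoint $s$--$t$ paths, the $k$th of which has weight $d$ in
coordinate $k$ and zero elsewhere. Every perfect matching has $l_p$ norm at least
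$d$, but the multiobjective polytope contains $(1,\dots,1)$, of norm $d^{1/p}$.
Now add two more paths, with weights $(2,\dots,2)$ and $(d,\dots,d)$. The optimum
drops to at most $2d^{1/p}$, while every vertex of the polytope still has norm
at least $d$.
\end{example}

\section{Closed Walks of Small Score}

From now on, products and powers of vectors are taken coordinatewise, with
$0^0=1$, and a scalar added to a vector is added to every coordinate. We start
with an inequality that bounds the growth of a moment during one round of
independent choices. All probability spaces are finite.

\begin{lemma}\label{Moment}
Fix an integer $j\geq2$ and $\mu\in\R^d_+$. For a random vector $S\geq0$ put
$|S|:=(\E\ip\mu{S^j})^{1/j}$. Let $S=\sum_\sigma\xi_\sigma$, where the random
vectors $\xi_\sigma\geq0$ are independent conditionally on a random variable
$G$. Let $T:=\E[S\mid G]$, and suppose that
$\sum_\sigma\E\ip\mu{\xi_\sigma^j}\leq v$. Then
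$$|S|^{j/(j-1)}\ \leq\ |T|^{j/(j-1)}+j\,v^{1/(j-1)} .$$
\end{lemma}
\begin{proof}
Let $S'=\sum_\sigma\xi'_\sigma$ be a copy of $S$ which is independent of the
$\xi_\sigma$ given $G$. Given $G$, the vector $S-\xi_\sigma$ is independent of
$\xi_\sigma$ and is distributed as $S'-\xi'_\sigma\leq S'$. Hence
$$|S|^j\ =\ \sum_\sigma\E\ip\mu{\xi_\sigma S^{j-1}}
\ \leq\ \sum_\sigma\E\ip\mu{\xi_\sigma(\xi_\sigma+S')^{j-1}} .$$
The right-hand side is the integral of a $(j-1)$th power over triples
(outcome, $\sigma$, $k$), each weighted by its probability times
$\mu_k\xi_{\sigma,k}$. Minkowski's inequality for this measure gives
$$|S|^{j/(j-1)}\ \leq\ v^{1/(j-1)}+
\big(\E\ip\mu{S\,(S')^{j-1}}\big)^{1/(j-1)} .$$
By conditional independence and H\"older's inequality,
$\E\ip\mu{S(S')^{j-1}}=\E\ip\mu{T(S')^{j-1}}\leq|T|\,|S|^{j-1}$. So the last
term is at most $|T|^{1/(j-1)}|S|$, which by Young's inequality is at most
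$\frac1j|T|^{j/(j-1)}+\frac{j-1}j|S|^{j/(j-1)}$. Rearranging proves the lemma.
\end{proof}

Let $H$ be a digraph on $n$ vertices, with loops and parallel arcs allowed.
Each arc $e$ has an integer cost $c_e$ of either sign and a weight
$a_e\in\N^d$. We identify a walk with its vector of arc multiplicities and
extend $c$ and $a$ linearly. Fix $m\in\N^d$ and integers $p\geq2$,
$\delta\geq1$ and $D\geq1$, and put
$$F(y)\ :=\ \sum_{k=1}^d y_k^p,\qquad L\ :=\ 2D+2 .$$
A {\em piece} is either a single arc or a walk $W$ with at most $n$ arcs and
$\|a(W)\|_1\leq\delta$. The empty walk at a vertex is a piece. A closed walk is
{\em admissible} if it is a concatenation of at most $2^D$ pieces. The
{\em score} $s$ and the {\em inflated score} $b$ of a closed walk are
\begin{align*}
s(W)\ &:=\ c(W)+F(m+a(W))-F(m)
\ =\ c(W)+\sum_{j=1}^p\binom pj\ip{m^{p-j}}{a(W)^j},\\
b(W)\ &:=\ c(W)+\sum_{j=1}^p\binom pj(jL)^{j-1}
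\ip{m^{p-j}}{a(W)\,(a(W)+\delta)^{j-1}} .
\end{align*}

The next lemma shows that we can compete with every admissible walk.

\begin{lemma}\label{Walk}
There is a deterministic algorithm that finds a closed walk $W$ with
$s(W)\leq b(C)$ for all admissible closed walks $C$. It runs in time $U^{O(D)}$,
where $U$ is an upper bound on $n,d,p,\delta$, the number of arcs, the entries
of $a$ and $m$, and the bit size of $c$.
\end{lemma}
\begin{proof}
We try every starting vertex $u_0$ and keep the best result, so we may assume
that $C$ starts at $u_0$.

{\em The linear program.} For vertices $u,v$, let $K(u,v)$ be the cone
generated by the vectors $(1,P)$, where $P$ is a piece from $u$ to $v$.
These pieces are the source--sink paths of an acyclic network whose states
record the current vertex, the number of arcs used, and the $l_1$ weight used,
with an extra direct arc for each arc from $u$ to $v$. So $K(u,v)$ is a linear
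image of a flow cone of size $U^{O(1)}$. Flow decomposition expresses its
points as combinations of $U^{O(1)}$ pieces.

Build a tree of depth $D$ whose nodes are labeled by pairs of vertices. The
root $\rho$ has label $(u_0,u_0)$. A node $\sigma$ of depth less than $D$ with
label $(u,v)$ has, for every vertex $t$, a child $\sigma t0$ labeled $(u,t)$ and
a child $\sigma t1$ labeled $(t,v)$. Each node has a scalar variable
$\lambda_\sigma\geq0$ and a vector variable $z_\sigma$ indexed by the arcs.
At a leaf labeled $(u,v)$ we require $(\lambda_\sigma,z_\sigma)\in K(u,v)$.
We require $\lambda_\rho=1$ and, at each inner node,
$$\lambda_{\sigma t0}=\lambda_{\sigma t1},\qquad
\lambda_\sigma=\sum_t\lambda_{\sigma t0},\qquad
z_\sigma=\sum_t(z_{\sigma t0}+z_{\sigma t1}) .$$
Note that $\lambda_\sigma=0$ forces $z_\sigma=0$.

Put $B:=2^DU$, which bounds each weight of any concatenation of $2^D$ pieces,
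and define
$$\phi_j(\lambda,y)\ :=\ \max_{i=0,\dots,B}
\big\{i^j\lambda+((i+1)^j-i^j)(y-i\lambda)\big\} .$$
On $[0,B]$ the function $\phi_j(1,\cdot)$ is the piecewise linear interpolation
of $y^j$ at the integers. Hence it equals $y^j$ at these integers, and
$\phi_j(\lambda,\lambda y)\geq\lambda y^j$ for all $\lambda\geq 0$ and
$y\in[0,B]$. For $j=2,\dots,p$ introduce a variable $\tau_j$ with the
constraints
\begin{align}
\tau_j\ &\geq\ \sum_{\sigma\text{ of depth }h}\ \sum_{k=1}^d
m_k^{p-j}\phi_j\big(\lambda_\sigma,a(z_\sigma)_k\big),
\qquad h=0,\dots,D,\label{Levels}\\
\tau_j\ &\geq\ \sum_e z_{\rho,e}\,\ip{m^{p-j}}{a_e(a_e+\delta)^{j-1}} .
\label{Leaves}
\end{align}
Subject to all of these constraints, minimize
\begin{equation}\label{Objective}
c(z_\rho)+p\ip{m^{p-1}}{a(z_\rho)}+\sum_{j=2}^p\binom pj(jL)^{j-1}\tau_j .
\end{equation}
With one auxiliary variable for each maximum, this is a linear program of
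size $U^{O(D)}$.

Its value is at most $b(C)$. Indeed, pad $C$ with empty pieces until it has
exactly $2^D$, and halve this list recursively. Put $\lambda_\sigma=1$ at the
nodes so obtained, let $z_\sigma$ be the corresponding subwalk, and put zero
at all other nodes. The subwalks at each depth have weights summing to $a(C)$,
and $y\mapsto y^j$ is superadditive on $\R_+$. Also $a_e\leq a(C)$ for every arc
of $C$. Therefore (\ref{Levels}) and (\ref{Leaves}) hold with
$\tau_j=\ip{m^{p-j}}{a(C)(a(C)+\delta)^{j-1}}$.

{\em Rounding.} Take an optimal solution and activate the root. An active inner
node $\sigma$ chooses a vertex $t$ with probability
$\lambda_{\sigma t0}/\lambda_\sigma$ and activates $\sigma t0$ and $\sigma t1$.
An active leaf $\sigma$ chooses a random piece with expectation
$z_\sigma/\lambda_\sigma$. All choices are independent, and the pieces chosen
form a closed walk $W$. By induction, a node $\sigma$ is active with probability
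$\lambda_\sigma$, and if it is active then its subwalk has expectation
$z_\sigma/\lambda_\sigma$. In particular $\E W=z_\rho$. When
$\lambda_\sigma>0$ put $g_\sigma:=a(z_\sigma)/\lambda_\sigma\in[0,B]^d$.

For $h\leq D$ let $S_h$ be the sum of $g_\sigma$ over the active nodes of depth
$h$, and let $S_{D+1}:=a(W)$. Given the active nodes of depth $h$, the vector
$S_{h+1}$ has expectation $S_h$ and is a sum of independent contributions
$\xi_\sigma$, one from each of these nodes. (Inactive nodes contribute zero.)
Fix $j\geq2$ and use Lemma \ref{Moment} with $\mu=m^{p-j}$.
\begin{itemize}
\item By (\ref{Levels}) for the root, $|S_0|^j\leq\tau_j$.
\item For $h<D$, an active node contributes
$\xi_\sigma=g_{\sigma t0}+g_{\sigma t1}$. By (\ref{Levels}) for depth $h+1$ we
may take $v=2^{j-1}\tau_j$.
\item For $h=D$, an active leaf contributes $a(P)$ for a piece $P$. Either $P$
is one arc or $a(P)\leq\delta$, and in both cases
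$a(P)^j\leq\sum_eP_e\,a_e(a_e+\delta)^{j-1}$. By (\ref{Leaves}) we may take
$v=\tau_j$.
\end{itemize}
Adding up gives $|a(W)|^{j/(j-1)}\leq(1+2jD+j)\,\tau_j^{1/(j-1)}$, and so
$$\E\ip{m^{p-j}}{a(W)^j}\ \leq\ (jL)^{j-1}\tau_j .$$
Thus $\E s(W)$ is at most the optimal value of (\ref{Objective}), and hence at
most $b(C)$.

{\em Derandomization.} Fix the fewer than $2^{D+1}$ choices one at a time, from
the top down, without increasing the conditional expectation of $s(W)$. To
evaluate this expectation we need, for the subwalk of each node, its expected
cost and the first $p$ moments of each weight coordinate. These are computed
from the bottom up by the binomial theorem, since sibling subwalks are
independent. Bit sizes grow by a factor $U^{O(1)}$ per level, so the
computation takes time $U^{O(D)}$.
\end{proof}

\section{Approximative $l_p$ Norm Minimization}

We now apply Section 3 to matchings, allowing some edges of $K_{n,n}$ to have
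been deleted. Let $M=\{(i,\pi(i)):1\leq i\leq n\}$ be a perfect matching and put
$m:=w(M)$. The {\em exchange digraph} of $M$ has the rows as its vertices.
Whenever the edge $(i,\pi(i'))$ is present, it has an arc $(i,i')$, which
represents reassigning row $i$ to column $\pi(i')$. The weight and cost of this
arc are
$$a_{(i,i')}\ :=\ w(i,\pi(i')),\qquad
c_{(i,i')}\ :=\ -\ip{m^{p-1}}{w(i,\pi(i))} .$$

The first lemma shows that a walk of negative score is useful even when it is
not simple.

\begin{lemma}\label{Improve}
Given a closed walk $W$ with $s(W)<0$ in the exchange digraph, we can find in
polynomial time a perfect matching $M'$ with $F(w(M'))<F(m)$.
\end{lemma}
\begin{proof}
The function $q\mapsto F(m+q)-F(m)$ is separable and convex and vanishes at
zero, so it is superadditive on $\R^d_+$. Hence, if we decompose $W$ into simple
cycles, one of them, say $C$, has negative score. Reassigning rows along $C$
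gives a perfect matching $M'$ with $w(M')=m-r+q$. Here $q=a(C)$, and $r$ is the
weight of the edges removed, so that $0\leq r\leq m$. We have
$$F(m-r)\ \leq\ \ip{m^{p-1}}{m-r}\ =\ F(m)+c(C) ,$$
and by convexity in each coordinate,
$$F(m-r+q)-F(m-r)\ \leq\ F(m+q)-F(m) .$$
Adding these inequalities gives $F(w(M'))\leq F(m)+s(C)<F(m)$.
\end{proof}

Any perfect matching $X$ determines a family of disjoint cycles, possibly
loops, which covers all vertices of the exchange digraph. It consists of the
arcs $(i,i')$ with $(i,\pi(i'))\in X$. We call these the {\em cycles of $X$}.
The second lemma shows that $M$ is a good approximation when the search stops.

\begin{lemma}\label{Local}
If $b(C)\geq0$ for every cycle $C$ of a perfect matching $X$, then
$$\|m\|_p\ \leq\ 6p\,L^{1-1/p}\,\|w(X)+\delta\|_p .$$
\end{lemma}
\begin{proof}
We may assume $m\neq0$. Put $x:=w(X)+\delta$. The costs of the cycles of $X$
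sum to $-F(m)$, and their weights sum to $w(X)$. Summing the inequalities
$b(C)\geq0$ therefore gives
$$\|m\|_p^p\ \leq\ \sum_{j=1}^p\binom pj(jL)^{j-1}\ip{m^{p-j}}{x^j}
\ \leq\ \frac1L\sum_{j=1}^p(3pL)^j\,\|m\|_p^{p-j}\,\|x\|_p^j ,$$
where we used $\binom pj\leq(3p/j)^j$ and H\"older's inequality. With
$\theta:=3pL\|x\|_p/\|m\|_p$ this says that $L\leq\sum_{j=1}^p\theta^j$. If
$\theta\leq\frac12L^{1/p}$, then $\theta^j\leq2^{-j}L$ for all $j\leq p$, and the
sum is less than $L$. So $\theta>\frac12L^{1/p}$, which is the claim.
\end{proof}

It remains to scale the weights so that the search is short and the cycles of
an optimal matching are admissible.

\vskip.2cm\noindent{\bf Theorem \ref{Lp}.}
{\em For nonnegative integer weights and $p\in\{2,3,\dots\}\cup\{\infty\}$, a
solution with ratio $O(\min\{p,\log d\}(\log\min\{n,d\})^{1-1/p})$ for
$\|\cdot\|_p$ can be found deterministically in time $(nd)^{O(\log d)}$ plus a
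polynomial in the input size.}

\begin{proof}
Let $p_0:=\max\{2,\lceil\log_2d\rceil\}$. If $p>p_0$, then
$\|y\|_p\leq\|y\|_{p_0}\leq2\|y\|_p$ for all $y$, so the result for $p_0$ implies
the result for $p$. We therefore assume $p\leq p_0$. Let $X$ be optimal and put
$\Omega:=\|w(X)\|_p$.

Solve a linear assignment problem to find $M_0$ minimizing $\|w(M)\|_1$, and let
$\Lambda$ be this minimum. Then $\Omega\leq\Lambda\leq\|w(X)\|_1\leq d\Omega$.
If $\Lambda=0$, output $M_0$. Otherwise delete every edge that has a weight
coordinate larger than $\Lambda$. Both $M_0$ and $X$ survive. Put
$$\eta:=\frac{\Lambda}{nd^2},\qquad \tilde w(e):=\lceil w(e)/\eta\rceil,\qquad
\delta:=n,\qquad D:=\lceil\log_2\min\{n,\,4d^3+1\}\rceil .$$
The algorithm starts from $M:=M_0$ and works with the weights $\tilde w$. It
applies Lemma \ref{Walk} to the exchange digraph of $M$. If the walk found has
negative score, it improves $M$ by Lemma \ref{Improve} and repeats. Otherwise it
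outputs $M$.

All entries of $\tilde w$ are at most $nd^2$. Each repetition decreases the
nonnegative integer $F(\tilde w(M))\leq d(nd)^{2p}$, so there are
$(nd)^{O(\log d)}$ repetitions. Each takes time $(nd)^{O(D)}=(nd)^{O(\log d)}$.

We claim that every cycle $C$ of $X$, in any of the exchange digraphs, is
admissible. It has at most $n$ arcs, so it is a concatenation of at most $n$
pieces. Moreover,
$$\|a(C)\|_1\ \leq\ \|\tilde w(X)\|_1\ \leq\ d\Lambda/\eta+nd\ \leq\ 2nd^3 .$$
Repeatedly cut from $C$ the longest initial subwalk of $l_1$ weight at most
$\delta$, and then the arc that follows it. Each such pair of pieces has $l_1$
weight greater than $n$. So this produces at most $4d^3+1$ pieces, proving the
claim.

When the algorithm stops, Lemma \ref{Walk} thus gives $b(C)\geq0$ for all cycles
of $X$. We have $\eta(\tilde w(X)+\delta)\leq w(X)+2\Lambda/d^2$, and hence
$\eta\|\tilde w(X)+\delta\|_p\leq\Omega+2\Lambda/d\leq3\Omega$. By Lemma
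\ref{Local},
$$\|w(M)\|_p\ \leq\ \eta\,\|\tilde w(M)\|_p\ \leq\ 18p\,(2D+2)^{1-1/p}\,\Omega .$$
Since $D=O(\log\min\{n,d\})$, this completes the proof.
\end{proof}

The same argument applies in the setting of \cite{BLOW}.

\begin{corollary}\label{Matroids}
Theorem \ref{Lp} holds with perfect matchings replaced by the common bases of
two matroids on $n$ elements, which are presented by independence oracles and
have at least one common base.
\end{corollary}
\begin{proof}
For a common base $M$, take the elements of $M$ as the vertices of the exchange
digraph. Introduce an arc $(i,i')$ labeled $g\notin M$ whenever $M-i+g$ is a base
of the first matroid and $M-i'+g$ is a base of the second. Also put a loop
labeled $i$ at each vertex $i$. An arc leaving $i$ with label $g$ has weight
$w(g)$ and cost $-\ip{m^{p-1}}{w(i)}$.

By the bijective exchange property of bases, applied in both matroids, every
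common base $X$ is the set of labels of a family of disjoint cycles covering
$M$. So Lemma \ref{Local} holds unchanged.

For Lemma \ref{Improve}, find a simple cycle $C$ with $s(C)<0$ as before, and put
$q:=a(C)$. A loop labeled by an element of $M$ has nonnegative score, so the set
$J$ of labels of $C$ is disjoint from $M$. Let
$\kappa_k:=((m_k+q_k)^p-m_k^p)/q_k$, with $\kappa_k:=0$ if $q_k=0$. Define a
linear objective by $\ell(i):=\ip{m^{p-1}}{w(i)}$ on $M$ and
$\ell(g):=\ip\kappa{w(g)}$ on $J$. Then $C$ gives a closed walk of length
$s(C)<0$ in the usual exchange graph for $\ell$. By the negative cycle criterion
for weighted matroid intersection \cite[Chapter 41]{Sch}, a common base
$M'\subseteq M\cup J$ minimizing $\ell$ has $\ell(M')<\ell(M)$.

The added weight $q':=w(M'\setminus M)$ is at most $q$, so convexity gives
$F(m+q')-F(m)\leq\ip\kappa{q'}$. The two inequalities in the proof of Lemma
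\ref{Improve} now yield $F(w(M'))-F(m)\leq\ell(M')-\ell(M)<0$. The rest of the
proof is the same, with $M_0$ found by weighted matroid intersection.
\end{proof}

\section{Approximative Monotone Norm Minimization}

We now reduce an arbitrary monotone norm to a short sequence of weighted
Euclidean norms. The update is the familiar volume step for approximating a
John ellipsoid, used for polymatroids in \cite{GHIM}. We never need to
approximate $f$ everywhere, only at the matchings that we find.

\vskip.2cm\noindent{\bf Theorem \ref{General}.}
{\em For nonnegative integer weights and a monotone norm presented by a support
oracle, an $O(\sqrt{d\log d})$-approximative solution can be found
deterministically with $O(d\log d)$ queries, in time $(nd)^{O(\log d)}$ plus a
polynomial in the size of the input and of the oracle answers.}

\begin{proof}
Let $X$ be optimal, and let $\alpha=O(\sqrt{\log d})$ be the ratio of Theorem
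\ref{Lp} for $p=2$. We maintain a positive rational vector $\omega$ such that
\begin{equation}\label{Invariant}
\ip\omega{y^2}\ \leq\ f(y)^2\qquad\text{for all } y\geq0 .
\end{equation}
Every oracle answer $z$ is nonnegative, so
$\ip{z^2}{y^2}\leq\ip zy^2\leq f(y)^2$ for $y\geq0$. Hence (\ref{Invariant}) is
preserved when $\omega$ is replaced by a convex combination of $\omega$ and
$z^2$.

To start, query each unit vector ${\bf 1}_k$, obtaining $z^k$, and put
$\omega_k:=(z^k_k)^2/d$. Since $z^k_ky_k\leq f(y)$ for $y\geq0$, condition
(\ref{Invariant}) holds. Also $\omega_k\geq f({\bf 1}_k)^2/(4d)$.

In each round, choose powers of two $\gamma_k$ with
$\sqrt{\omega_k}\leq\gamma_k\leq2\sqrt{\omega_k}$. Apply Theorem \ref{Lp} with
$p=2$ to the weights $\gamma\,w(e)$, scaled to integers. By (\ref{Invariant}),
the matching $M$ found and its weight $y:=w(M)$ satisfy
$$\ip\omega{y^2}^{1/2}\ \leq\ \|\gamma y\|_2\ \leq\ \alpha\,\|\gamma\,w(X)\|_2
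\ \leq\ 2\alpha f(w(X)) .$$
Query the oracle on $y$, obtaining $z$. If $\sum_kz_k^2/\omega_k\leq2d$, output
$M$. In this case the Cauchy--Schwarz inequality gives
$$f(y)\ \leq\ 2\ip zy\ \leq\ 2\sqrt{2d}\,\ip\omega{y^2}^{1/2}
\ \leq\ 4\alpha\sqrt{2d}\,f(w(X)) ,$$
which is the claimed ratio.

Otherwise replace $\omega$ by $(2d\,\omega+z^2)/(2d+1)$ and begin a new round.
This multiplies $\prod_k\omega_k$ by
$$\Big(1+\frac1{2d}\Big)^{-d}\prod_{k=1}^d\Big(1+\frac{z_k^2}{2d\,\omega_k}\Big)
\ \geq\ 2\exp(-1/2)\ >\ 1.2 .$$
By (\ref{Invariant}) we always have $\omega_k\leq f({\bf 1}_k)^2$, so this
product grows by a factor of at most $(4d)^d$ in total. The algorithm therefore
stops after $O(d\log d)$ rounds, and all numbers have polynomial bit size.
\end{proof}

\end{document}
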